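\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb} \interdisplaylinepenalty=2500
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\textit{Remark: }}{}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\gc}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}

\title{Undetected Errors on Finite-Field\\ Matrix Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

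\begin{document}
\maketitle

\begin{abstract}
The error-trapping scheme of Silva, Kschischang and K\"otter attains the asymptotic capacity $(n-t)(m-n)$ of the additive-multiplicative matrix channel, in which $n$ packets of length $m\ge 2n$ are corrupted by a random error of rank $t<n$. When the rank is known, the scheme never delivers a wrong message. We show that no one-shot code can keep both properties when the rank is only known to lie between $s$ and $t$, with $s<t$. We determine the largest rate at which one-shot codes can avoid undetected errors, in the limit of large field size and in the limit of large matrix size. For large fields and long packets it equals $(n-t)(m-n-t+s)$; for $s=0$, this removes the entire advantage of error trapping over identity headers. At higher rates, we find the exact exponent of the least probability of undetected error, subject to a vanishing probability of failure, for large matrices and also for large fields with long packets. The lower bounds hold for all one-shot codes over every finite field.
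\end{abstract}

\begin{IEEEkeywords}
Error exponents, error trapping, matrix channels, network coding, one-shot codes, zero-undetected-error capacity.
\end{IEEEkeywords}

\section{Introduction}

Under random linear network coding, a destination observes linear combinations of the source packets and of any corrupt packets that entered the network. Silva, Kschischang and K\"otter \cite{SKK} describe this situation by the \emph{additive-multiplicative matrix channel} (AMMC)
\begin{equation}\label{eq:law}
  Y=A(X+W).
\end{equation}
The input $X$ and the output $Y$ are $n\times m$ matrices over $\Fq$, the transfer matrix $A$ is uniform among nonsingular matrices, and the error $W$ is uniform among matrices of rank $t$.

Montanari and Urbanke \cite{MU} had obtained the asymptotic rate $(n-t)(m-n-t)$, in $q$-ary symbols, with inputs that carry an $n\times n$ identity header. It is shown in \cite{SKK} that, for $m\ge 2n$, the asymptotic capacity is
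\begin{equation}\nonumber
  C=(n-t)(m-n).
\end{equation}
This is larger by $t(n-t)$, and it is attained in a single channel use by \emph{error trapping}, which uses inputs of rank about $n-t$. The error-trapping decoder may declare a failure, but it never outputs a wrong message. The distinction matters, since a failure can be repaired by retransmission and a wrong message cannot.

This guarantee requires the receiver to know the rank of $W$ exactly. If only the upper bound $t$ is known, then error trapping still attains $C$, but undetected errors become possible \cite[Sec.~VI-D]{SKK}. We ask whether a better code could eliminate them and, if not, how rare they can be made.

Later work on the AMMC has concentrated on Shannon capacity. Blackburn and Claridge reduced the capacity under an arbitrary rank distribution to a maximization over distributions of the input rank \cite{BC1}, and removed the condition $m\ge 2n$ from the asymptotic results \cite{BC2}. Gadouleau and Yan \cite{GY} computed probabilities of undetected error for bounded-distance decoders of rank-metric and subspace codes. Tan, Balzano and Draper \cite{TBD} found the error exponent of random linear codes under additive low-rank noise. Neither of the last two results applies to arbitrary codes and decoders. For general channels, decoding without undetected errors goes back to Forney \cite{Forney} and is studied in \cite{CN,ACZ,BLS}. We are not aware of an earlier bound that separates the rate of such decoding on the AMMC from $C$.

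Suppose that the rank of $W$ may be any integer from $s$ to $t$, where $0\le s<t<n\le m/2$, and define
\begin{equation}\label{eq:phi}
  \phi(w)=(\min\{w,n\}-t)(m-w).
\end{equation}
Our results, all for one-shot codes, are the following.
\begin{itemize}
\item We prove a lower bound on the probability of undetected error that holds for every code and every field size, and we give a coding scheme that nearly meets it.
\item In the limit of large field size, the largest rate with no undetected errors and vanishing probability of failure is
\begin{equation}\label{eq:C0}
  C_0=\max_{k\in\{n-t,\dots,n-s\}}\min\{\phi(k+s),\,\phi(k+t)\}.
\end{equation}
The same holds to leading order for large matrices over any fixed field. We always have $C_0<C$. If $m-n+1\ge (t-s+1)(n-t)$, then $C_0=C-(t-s)(n-t)$, which for $s=0$ is the rate of \cite{MU}.
\item For rates between $C_0$ and $C$, we determine the optimal exponent of undetected error in the limit of large matrix size. The optimal probability is $q^{-\Theta(m^2)}$, whereas the bound available for error trapping is $q^{-\Theta(m)}$. For packets as long as in the previous item, we also determine the exponent in the limit of large field size.
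\item If an adversary who knows the message chooses the contents of $t$ error packets, which the network then mixes at random, the rate is again at most $C_0$ (with $s=0$), even when undetected errors are tolerated. This bound is tight for large fields and long packets.
\end{itemize}

The restriction to one-shot codes follows \cite{SKK}; we make no claim about codes that span many channel uses. Our general scheme uses a random codebook, and we obtain an efficient decoder at rate $C_0$ only for large fields and long packets.

Section~\ref{sec:model} defines the problem and estimates the transition probabilities. Section~\ref{sec:bounds} contains the lower bound and the coding scheme, and Section~\ref{sec:limits} evaluates them in the two limits. Section~\ref{sec:ext} treats long packets and two variations of the model, and Section~\ref{sec:concl} lists open questions.

We write $\calT_{n\times m}$ for the set of full-rank $n\times m$ matrices over $\Fq$. The row spaces of $X$, $Y$ and $W$ are denoted by $\calX$, $\calY$ and $\calV$. The number of $k$-dimensional subspaces of $\Fq^\ell$ is $\gc{\ell}{k}$. We use without comment the bounds $q^{k(\ell-k)}\le\gc{\ell}{k}<4q^{k(\ell-k)}$ and $\prod_{j\ge1}(1-q^{-j})>1/4$ \cite{KK}. In particular, a uniform matrix has full rank with probability greater than $1/4$.

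\section{Matrix Channels with Unknown Error Rank}
\label{sec:model}

Throughout the paper, $0\le s<t<n\le m/2$ and $\Delta=t-s$. The channel is (\ref{eq:law}), where $A$ and $W$ are independent and $W$ is uniform among the matrices of some rank $r\in\{s,\dots,t\}$ that is unknown to both terminals.

A one-shot code consists of matrices $X_1,\dots,X_M$ and a decoder that maps $Y$ either to a message or to a failure symbol. Suppose that message $i$ is sent and that the rank is $r$. Let $\epsilon_i(r)$ be the probability that the decoder does not output $i$, and let $\eta_i(r)$ be the probability that it outputs another message. Put $\epsilon_i=\max_r\epsilon_i(r)$, $\eta_i=\max_r\eta_i(r)$, and
\begin{equation}\nonumber
  P_e=\frac1M\sum_i\epsilon_i,\qquad P_u=\frac1M\sum_i\eta_i .
\end{equation}
Taking the maximum over messages would give the same asymptotic results, by the usual expurgation.

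We use the two limits of \cite{SKK}. In the \emph{infinite-field-size channel}, $n,m,s,t$ are fixed and $q\to\infty$. In the \emph{infinite-rank channel}, $q$ is fixed and $m\to\infty$ with $n=\lambda m$, $t=\tau n$ and $\Delta=\delta n$, where $0<\lambda\le1/2$ and $0<\delta\le\tau<1$. Consider families of codes with $M=\lceil q^R\rceil$ and $P_e\to0$. The (one-shot) \emph{zero-undetected-error capacity} is the supremum of the rates $R$ for which such a family can have $P_u=0$. The \emph{undetected-error exponent} $E(R)$ is the supremum of $\liminf(-\log_qP_u)$ over all such families. For the infinite-rank channel, rates and logarithms are first divided by $nm$, which we indicate by a bar.

\begin{remark}
In \cite[Sec.~VI-D]{SKK} the rank is random, with probabilities $p_r$. If these are fixed and have support $\{s,\dots,t\}$, then the probabilities averaged over $r$ are within a factor $\min_{s\le r\le t} p_r$ of $P_e$ and $P_u$. Our results for the infinite-field-size channel therefore hold for every such distribution.
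\end{remark}

The function $\phi$ in (\ref{eq:phi}) is strictly increasing for $w\le n$ and strictly decreasing for $w\ge n$, with $\phi(t)=0$ and $\phi(n)=C$. Hence $0<\phi(n+\Delta)\le C_0<C$. For $0\le R<C$, the integers $w$ with $\phi(w)>R$ form an interval $[a,b]$ with $t<a\le n\le b$, which we call the \emph{window} of $R$. By (\ref{eq:C0}),
\begin{equation}\label{eq:window}
  b-a\ge\Delta \quad\Longleftrightarrow\quad R<C_0 .
\end{equation}

Let $\calU$ be a uniform $k$-dimensional subspace of an $\ell$-dimensional space, and let $\calU'$ be a fixed subspace of dimension $y$. Then
\begin{align}
  P[\calU\subseteq\calU']&\le q^{-k(\ell-y)} \label{eq:inside}\\
  P[\dim(\calU\cap\calU')\ge u]&\le \gc{k}{u}q^{-u(\ell-y)}\le 4q^{-u(\ell-y-k+u)} \label{eq:meet}\\
  P[\calU\cap\calU'\ne0]&\le q^{k+y-\ell}. \label{eq:nontrivial}
\end{align}
The first bound follows by choosing a basis of $\calU$ one vector at a time. The second is a union bound over the $u$-dimensional subspaces of $\calU$, and the third is its case $u=1$.

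Given $\calY$, the matrix $Y$ is uniform among the matrices with that row space. A decoder is therefore described by the probabilities $g(i|\calY)$ with which it outputs $i$. The law of $\calY$ depends on $X$ only through $\calX$. We denote it by $P_r(\calY|\calX)$; it is unchanged when an automorphism of $\Fq^m$ is applied to both subspaces.

Let $k=\dim\calX$. Since $\calX+\calY=\calX+\calV$, we always have
\begin{equation}\label{eq:always}
  \dim(\calX\cap\calY)\ge\dim\calY-r .
\end{equation}
The row and column spaces of $W$ are uniform and independent. If $\calV\cap\calX=0$, then full-rank factorizations of $X$ and $W$ show that
\begin{equation}\label{eq:dimY}
  \dim\calY=k+r-\dim(\operatorname{col}X\cap\operatorname{col}W),
\end{equation}
where $\operatorname{col}$ denotes the column space.

Exact formulas for the transition probabilities are given in \cite{BC1}. We need only their order of magnitude.

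\begin{lemma}\label{lem:transition}
Let $\calX$ and $\calY$ have dimensions $k,y\le n$. Put $d=k-\dim(\calX\cap\calY)$, $\rho=y+d-k$ and
\begin{equation}\nonumber
  \pi=q^{-\rho(m-y)-d(n-\rho)}.
\end{equation}
Then $P_r(\calY|\calX)\le4\pi$ for all $r\le t$. If $y\ge k$ and $\rho\le t$, then $P_\rho(\calY|\calX)\ge\pi/64$.
\end{lemma}
\begin{IEEEproof}
Generate the error as $W=T^{-1}\mat{0\\Z}$, with $T\in\calT_{n\times n}$ and $Z\in\calT_{r\times m}$ uniform and independent. Let $T_1$ consist of the first $n-r$ rows of $T$, and $T_2$ of the others. The output space is spanned by the rows of $T_1X$ and $T_2X+Z$. The subspace $\calK=\{h\in\Fq^n: hX\in\calY\}$ has codimension $d$.

For the output to be $\calY$, the rows of $T_1$ must lie in $\calK$ and the rows of $T_2X+Z$ must lie in $\calY$. By (\ref{eq:inside}),
\begin{equation}\nonumber
  P_r(\calY|\calX)\le q^{-d(n-r)}\frac{q^{ry}}{|\calT_{r\times m}|}\le4q^{-r(m-y)-d(n-r)} .
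\end{equation}
The right side is nonincreasing in $r$, because $y+d=\dim(\calX+\calY)\le m$. The left side is zero for $r<\rho$, by (\ref{eq:always}). This proves the upper bound.

Now let $r=\rho$ and $y\ge k$, so that $k-d\le n-r\le\dim\calK$. Draw $n-r$ independent uniform vectors from $\calK$. With probability at least $1/4$, the first $k-d$ of them are mapped by $X$ to a basis of $\calX\cap\calY$. Given this, all $n-r$ are linearly independent with probability at least $1/4$. Hence $T_1X$ has row space $\calX\cap\calY$ with probability at least $q^{-d(n-r)}/16$.

Fix such a $T$. There are at least $q^{ry}/4$ matrices $Y_2$ whose $r$ rows form a basis of $\calY$ modulo $\calX\cap\calY$. These rows are independent modulo $\calX$, so $Y_2-T_2X$ has full rank. It is thus a possible value of $Z$, and it produces the output $\calY$. Together these values have probability at least $q^{-r(m-y)}/4$.
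\end{IEEEproof}

\section{The Probability of Undetected Error}
\label{sec:bounds}

\subsection{A Lower Bound}

For integers $a$ and $b$, define
\begin{equation}\nonumber
  \Psi(a,b)=\phi(a-1)+(b-a+1)(m+n-2a+2).
\end{equation}

\begin{theorem}\label{thm:converse}
Let $a,b$ be integers with $t<a\le n\le b<a+\Delta$. Every code with $P_e\le1/8$ and
\begin{equation}\nonumber
  M\ge256(n+1)\,q^{\max\{\phi(a-1),\,\phi(b+1)\}}
\end{equation}
satisfies
\begin{equation}\nonumber
  P_u\ge\frac{M\,q^{-\Psi(a,b)}}{2^{20}(n+1)^2}.
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first shows that errors of rank $t$ force most codewords to have a rank $k$ with $a\le k+t\le b$. The second shows that such codewords, when they suffer an error of smaller rank, produce outputs that other codewords can also produce. Let $\calM_k$ be the set of messages whose codewords have rank $k$, and let $M_k=|\calM_k|$.

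The first lemma is a one-shot counterpart of the capacity formula for inputs of fixed rank \cite[Thm.~9]{BC2}.

\begin{lemma}\label{lem:volume}
For every code and every $k\le n$,
\begin{equation}\nonumber
  M_k\le2\sum_{i\in\calM_k}\epsilon_i(t)+64q^{\phi(k+t)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $r=t$. Since $k+t<m$, the event $\calV\cap\calX_i\neq0$ has probability at most $1/2$, by (\ref{eq:nontrivial}). Outside this event, an output of dimension $y$ has $\rho=t$ and $d=k+t-y$. Lemma~\ref{lem:transition} and $\sum_ig(i|\calY)\le1$ give
\begin{align}
  \sum_{i\in\calM_k}(1-\epsilon_i(t))
  &\le\frac{M_k}2+\sum_{y\le\min\{n,k+t\}}\gc{m}{y}\,4q^{-t(m-y)-(k+t-y)(n-t)}\nonumber\\
  &\le\frac{M_k}2+16\sum_{y\le\min\{n,k+t\}}q^{f(y)},\nonumber
\end{align}
where $f(y)=(y-t)(m-y)-(k+t-y)(n-t)$. We have $f(y)-f(y-1)=m+n-2y+1\ge1$ and $f(\min\{n,k+t\})=\phi(k+t)$. The last sum is therefore at most $2q^{\phi(k+t)}$.
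\end{IEEEproof}

The second lemma refines the puncturing argument behind the Singleton bound of \cite{KK}. We puncture at random, and we count the resulting collisions.

\begin{lemma}\label{lem:collision}
Let $k,z$ be integers with $t\le z<n$ and $k+s\le z<k+t$. For $i\in\calM_k$, let $\sigma_i$ be the average of $g(i|\calY)$ over the $z$-dimensional spaces $\calY\supseteq\calX_i$, and let $\sigma=\sum_{i\in\calM_k}\sigma_i$. If $\sigma\ge32q^{\phi(z)}$, then
\begin{equation}\nonumber
  MP_u\ge2^{-16}\sigma^2\,q^{-\phi(z)-(k+t-z)(m+n-2z)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $r=z-k$, $d=t-r=k+t-z$ and $u=k-d=z-t$, so that $\phi(z)=u(m-z)$. All messages in this proof belong to $\calM_k$. A \emph{pair} $(i,\calY)$ consists of a message $i$ and a $z$-dimensional space $\calY\supseteq\calX_i$. Each message lies in $J=\gc{m-k}{r}\ge q^{r(m-z)}$ pairs. Give each pair the weight $g(i|\calY)$; the total weight is $J\sigma$. Let $L=\lfloor\sigma q^{-\phi(z)}/32\rfloor$, so that $L\ge\sigma q^{-\phi(z)}/64$.

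Let $\calH$ be a uniform subspace of $\Fq^m$ of codimension $d$. Call the pair $(i,\calY)$ \emph{transversal} if $\calX_i+\calH=\Fq^m$. Since $d\le k$, this has probability at least $1/4$. Say that a message $j$ \emph{fits} $\calY$ if $\calX_j\cap\calH\subseteq\calY$. This property depends on $\calY$ only through $\calY\cap\calH$, and in every pair $i$ fits $\calY$.

In a transversal pair, $\calY\cap\calH$ has dimension $z-d=u+r$, and $\calY=\calX_i+(\calY\cap\calH)$. The pair is thus determined by $\calY\cap\calH$ and $i$. For each $\calH$, the number of transversal pairs in which at most $L$ messages fit $\calY$ is therefore at most
\begin{equation}\nonumber
  L\gc{m-d}{z-d}\le4Lq^{(u+r)(m-z)}\le4Lq^{\phi(z)}J\le J\sigma/8 .
\end{equation}
In every other transversal pair, at least $L$ messages $j\ne i$ fit $\calY$. Averaging over $\calH$, we obtain
\begin{equation}\label{eq:fits}
  \sum_{(i,\calY)}g(i|\calY)\sum_{j\ne i}P[j\text{ fits }\calY]\ \ge\ L\left(\frac{J\sigma}4-\frac{J\sigma}8\right)\ \ge\ 2^{-9}\sigma^2q^{r(m-z)-\phi(z)} .
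\end{equation}

We next compare each term with a transition probability. Let $d_j=k-\dim(\calX_j\cap\calY)$. The space $\calX_j\cap\calH$ has dimension at least $u$ and, given its dimension, is uniform in $\calX_j$. Hence $P[j\text{ fits }\calY]$ is zero if $d_j>d$, and is at most $q^{-d_ju}$ otherwise.

Suppose that $d_j\le d$, and put $r_j=r+d_j$, which lies in $\{s,\dots,t\}$. Since $m-z-d_j\ge m-k-t\ge1$ and $n-t=(n-z)+u$,
\begin{align}
  r_j(m-z)+d_j(n-r_j)&=t(m-z)+d_j(n-t)-(t-r_j)(m-z-d_j)\nonumber\\
  &\le t(m-z)+d(n-z)+d_ju-(t-r_j).\nonumber
\end{align}
The lower bound in Lemma~\ref{lem:transition} now gives
\begin{equation}\label{eq:compare}
  q^{r_j-t}P_{r_j}(\calY|\calX_j)\ge2^{-6}q^{-t(m-z)-d(n-z)}\,P[j\text{ fits }\calY].
\end{equation}
On the other hand,
\begin{equation}\nonumber
  2MP_u\ge\sum_j\sum_{r'=s}^tq^{r'-t}\eta_j(r')\ge\sum_{(i,\calY)}g(i|\calY)\sum_{j\ne i:\,d_j\le d}q^{r_j-t}P_{r_j}(\calY|\calX_j).
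\end{equation}
Substituting (\ref{eq:compare}) and then (\ref{eq:fits}), and using $t-r=d$, proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $z=a-1$ and $Q=q^{\max\{\phi(a-1),\phi(b+1)\}}$. Call a rank $k$ \emph{central} if $a\le k+t\le b$. If $k$ is not central, then Lemma~\ref{lem:volume} gives $M_k\le2\sum_{i\in\calM_k}\epsilon_i+64Q$.

If $k$ is central, then $k+s\le b-\Delta\le z<k+t$, as Lemma~\ref{lem:collision} requires. Send $i\in\calM_k$ with an error of rank $z-k$. Since $z<n$, (\ref{eq:nontrivial}) shows that, with probability at least $1/4$, both the row spaces and the column spaces of $X_i$ and $W$ intersect trivially. The output is then a $z$-dimensional space containing $\calX_i$, and by symmetry all such spaces are equally likely. Hence $\sigma_i\ge1-4\epsilon_i$.

Summing over all messages of central rank yields
\begin{equation}\nonumber
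  \sum_{k\text{ central}}\ \sum_{i\in\calM_k}\sigma_i\ \ge\ M-4MP_e-64(n+1)Q\ \ge\ M/4 .
\end{equation}
Some central $k$ therefore has $\sigma\ge M/(4(n+1))\ge32q^{\phi(z)}$. Apply Lemma~\ref{lem:collision} to this $k$, and note that $k+t-z\le b-a+1$.
\end{IEEEproof}

\subsection{A Coding Scheme}
\label{ssec:scheme}

\begin{theorem}\label{thm:scheme}
Let $a,b,c$ be integers with $t<a\le n\le b\le a+\Delta$ and $0\le c<a-t$. For every $M$ there is a code with
\begin{align}
  P_e&\le27q^{-c-1}+51nM\,q^{cm-\min\{\phi(a),\,\phi(b)\}}\nonumber\\
  P_u&\le384\,q^{a-t-1}M\,q^{-\Psi(a,b)}.\nonumber
\end{align}
If $b=a+\Delta$, the code has $P_u=0$.
\end{theorem}

The code is a random subcode of a lifted maximum-rank-distance code \cite{SKK08} to which a trap of zero columns is attached. Traps and such codes are also combined in \cite[Sec.~VI-E]{SKK}, with inputs of rank $n$ and a trap at least as wide as the rank of the error. Here both the input rank and the width of the trap depend on the rate, and the trap may be too narrow to catch the error. The random choice of the subcode deals with the part that escapes. The parameter $c$ is a margin that is needed only when $q$ is fixed.

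Set
\begin{equation}\nonumber
  k=b-t,\qquad v=a-k,\qquad N=m-a,\qquad \kappa=a-t-c .
\end{equation}
Then $s\le v\le t$ and $1\le\kappa\le k\le n\le N$. There is a linear code in $\Fq^{k\times N}$ with $q^{\kappa N}$ words and minimum rank distance $k-\kappa+1$ \cite{Gabidulin}. Let $\calA$ be the set of row spaces of the $n\times m$ matrices
\begin{equation}\label{eq:codeword}
  X=\mat{0&0&0\\ 0_{k\times v}&I_{k\times k}&x}
\end{equation}
as $x$ ranges over this code. Distinct members of $\calA$ intersect in dimension less than $\kappa$. All members lie in the space $\Omega$ of vectors whose first $v$ coordinates vanish. Draw $\calX_1,\dots,\calX_M$ independently and uniformly from $\calA$.

The decoder computes $y=\dim\calY$ and $\calY_0=\calY\cap\Omega$, and applies one of two rules.
\begin{itemize}
\item \emph{Rule 1}, used if $k+s\le y<a-c$: output $i$ if it is the only message with $\calX_i=\calY_0$.
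\item \emph{Rule 2}, used otherwise: output $i$ if it is the only message with $\dim(\calX_i\cap\calY)\ge y-t$.
\end{itemize}
If the rule selects no message, the decoder declares a failure. By (\ref{eq:always}), Rule~2 never outputs a wrong message.

Write $y_0=\dim\calY_0$. For an error of rank $r$, we call the output \emph{typical} if
\begin{equation}\nonumber
  y\ge\min\{k+r,\,n-c\}\quad\text{and}\quad y-y_0\ge\min\{r,\,v-c\}.
\end{equation}

\begin{lemma}\label{lem:typical}
Let $k\le n$, $v$ and $c$ be any nonnegative integers with $k+t+c<m$, and let $\calX\subseteq\Omega$ have dimension $k$. For each $r\le t$, the output is atypical with probability at most $9q^{-c-1}$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:nontrivial}), $\calV\cap\calX\ne0$ with probability at most $q^{-c-1}$. Otherwise (\ref{eq:dimY}) applies, and the first condition fails only if the column spaces meet in dimension at least $u=k+r-\min\{k+r,n-c\}+1$. Since $u\ge1$ and $n-k-r+u\ge c+1$, (\ref{eq:meet}) bounds this probability by $4q^{-c-1}$.

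The number $y-y_0$ is the rank of the first $v$ columns of $Y$, and hence of $W$. It equals $r-\dim(\calV\cap\Omega)$. The second condition thus fails only if $\dim(\calV\cap\Omega)\ge r-\min\{r,v-c\}+1$, and (\ref{eq:meet}) again gives the bound $4q^{-c-1}$.
\end{IEEEproof}

The next lemma compares the distance distribution of $\calA$ with that of a random code, in the manner of Shulman and Feder \cite{SF}.

\begin{lemma}\label{lem:spectrum}
Fix $\calX\in\calA$. Let $\calX'$ be uniform on $\calA$, and let $\calX''$ be a uniform $k$-dimensional subspace of $\Omega$. For $0\le j<k$,
\begin{equation}\nonumber
  P[\dim(\calX\cap\calX')=j]\le\gc{k}{j}q^{-jN}\le4P[\dim(\calX\cap\calX'')=j].
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first probability is zero for $j\ge\kappa$. For $G\in\calT_{\kappa\times k}$, the map $x\mapsto Gx$ is injective on the rank-metric code, by the minimum distance, and so it is onto $\Fq^{\kappa\times N}$. Hence $Gx'$ is uniform for a uniform codeword $x'$ and every $G\in\calT_{j\times k}$ with $j\le\kappa$. An intersection of dimension $j$ requires $Gx'=Gx$ for some such $G$. A union bound over the row space of $G$ gives the first inequality. The second follows from
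\begin{equation}\nonumber
  P[\dim(\calX\cap\calX'')=j]=q^{(k-j)^2}\gc{k}{j}\gc{N}{k-j}\Big/\gc{k+N}{k}.
\end{equation}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scheme}]
We first bound the expectation of $P_e$ over the codebook. Lemma~\ref{lem:typical} applies, since $m-b\ge n-t>c$. The transmitted space $\calX=\calX_i$ is also assigned to another message with probability at most $Mq^{-\kappa N}\le Mq^{cm-\phi(a)}$. Suppose that it is not, and that the output is typical. There are three cases.

\emph{Case 1: $r<v-c$.} Then $k+r<a-c\le n-c$, so $y=k+r$ and $\calX\subseteq\calY$. Also $y_0\le k$, so $\calY_0=\calX$. Rule~1 is used and succeeds.

\emph{Case 2: $r\ge v-c$ and $k+r\le n-c$.} Again $y=k+r$ and $\calX\subseteq\calY_0$. Now $y\ge a-c$, so Rule~2 is used. If $\calX'\in\calA$ passes its test, then $\calX$ and $\calX'\cap\calY$ both lie in $\calY_0$, and
\begin{equation}\nonumber
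  \dim(\calX\cap\calX')\ge k+(y-t)-y_0\ge k-t+v-c=\kappa .
\end{equation}
Hence $\calX'=\calX$, and decoding succeeds.

\emph{Case 3: $k+r>n-c$.} Then $y\ge n-c$ and $y-y_0\ge v-c$, and Rule~2 is used. By (\ref{eq:meet}), applied in $\Omega$, a uniform $k$-dimensional subspace of $\Omega$ passes the test with probability at most
\begin{equation}\nonumber
  4q^{-(y-t)(m-v-y_0-k+y-t)}\le4q^{-(n-t-c)(m-b-c)}\le4q^{cm-\phi(b)}.
\end{equation}
For a fixed $k$-dimensional $\calX'\subseteq\Omega$, consider the probability that the output is typical and that $\calX'$ passes. It is invariant under the automorphisms of $\Fq^m$ that preserve $\Omega$, so it depends only on $\dim(\calX\cap\calX')$. By Lemma~\ref{lem:spectrum}, each competing message therefore contributes at most $16q^{cm-\phi(b)}$ in expectation.

Adding the contributions of Case~3 over the at most $n$ values of $r$, we obtain
\begin{equation}\label{eq:EPe}
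  \mathbb{E}P_e\le9q^{-c-1}+17nM\,q^{cm-\min\{\phi(a),\phi(b)\}}.
\end{equation}

We turn to $P_u$. If $b=a+\Delta$, then $k+s=a$, so Rule~1 is never used and $P_u=0$. In general, an undetected error requires $k\le y\le a-1$ and $\calY_0=\calX_j\ne\calX_i$ for some $j$. Then $\calX_i\cap\calY=\calX_i\cap\calX_j$. This space has dimension $k-d$, where $d\ge k-\kappa+1\ge d_0$ and $d_0=b-a+1$.

Fix $j$, $y$ and $d$. By Lemma~\ref{lem:spectrum}, the intersection has dimension $k-d$ with probability at most $4q^{-(k-d)(N-d)}$. At most $4q^{(y-k)(m-y)}$ spaces of dimension $y$ contain $\calX_j$. By Lemma~\ref{lem:transition}, each one that causes an error has probability at most $4q^{-(y+d-k)(m-y)-d(n-y+k-d)}$, whatever the value of $r$. The product of the three bounds is $64q^{-kN-d(n+a-2y)}$.

The exponent $d(n+a-2y)$ grows by at least $2$ when $d$ increases or $y$ decreases by one. Summing two geometric series gives
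\begin{equation}\label{eq:EPu}
  \mathbb{E}P_u\le128M\,q^{-kN-d_0(n-a+2)}=128M\,q^{a-t-1-\Psi(a,b)},
\end{equation}
where we used $k=(a-1-t)+d_0$. By Markov's inequality, some codebook satisfies both (\ref{eq:EPe}) and (\ref{eq:EPu}) with the right sides tripled.
\end{IEEEproof}

\section{The Limiting Channels}
\label{sec:limits}

\subsection{Capacity}

\begin{corollary}\label{cor:capacity}
For every $q$, a code with $P_u=0$ and $P_e\le1/8$ has $M<256(n+1)q^{C_0}$. The one-shot zero-undetected-error capacity of the infinite-field-size channel is $C_0$. That of the infinite-rank channel is
\begin{equation}\label{eq:C0bar}
  \overline{C}_0=(1-\tau)\left(\frac{1-\lambda+\sqrt{(1-\lambda)^2+4\lambda^2\delta(1-\tau)}}{2}-\lambda\delta\right).
\end{equation}
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:window}), the window of $C_0$ satisfies $b<a+\Delta$. Theorem~\ref{thm:converse} then gives the bound on $M$.

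For achievability, let $k$ attain the maximum in (\ref{eq:C0}), and apply Theorem~\ref{thm:scheme} with $a=k+s$ and $b=k+t$. Note that $a-t\ge C_0/m>0$. As $q\to\infty$, take $c=0$ and any $R<C_0$. As $m\to\infty$, take $c=\lfloor\sqrt m\rfloor$ and $R=C_0-2cm$. In both cases $P_u=0$ and $P_e\to0$.

It remains to find the limit of $C_0/(nm)$. Allowing real $k$ in (\ref{eq:C0}) changes the value by $O(m)$, and the maximum is then attained where $\phi(k+s)=\phi(k+t)$. With $\xi=m-k-s$, this equation reads
\begin{equation}\nonumber
  \xi^2-(m-n)\xi-(n-t)\Delta=0 .
\end{equation}
The common value is $(n-t)(\xi-\Delta)$, and the positive root gives (\ref{eq:C0bar}).
\end{IEEEproof}

The two terms in (\ref{eq:C0}) pull the input rank in opposite directions. To correct $t$ errors, one would like $k=n-t$, so that the output contains the input space. An output produced by only $s$ errors then has dimension $n-\Delta$. The receiver cannot rule out that $\Delta$ further errors have replaced a part of it, unless the code is sparse enough. Raising $k$ makes this easier to rule out, but each step costs $n-t$ symbols. For $s=0$, the first term is the Singleton bound for subspace codes that detect $t$ errors. It expresses the requirement, familiar from \cite{ACZ,BLS}, that the channel must not be able to turn one codeword into another.

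Comparing $\phi(n-1)$ with $\phi(n+\Delta)$ shows that
\begin{equation}\label{eq:long}
  C_0=(n-t)(m-n-\Delta)\quad\Longleftrightarrow\quad m-n+1\ge(\Delta+1)(n-t).
\end{equation}
We say that packets are \emph{long} when (\ref{eq:long}) holds. It is observed in \cite{SKK} that full identity headers are suboptimal for the AMMC. For large fields, long packets and $s=0$, their rate is optimal once undetected errors are forbidden.

In the infinite-rank channel, a part of the gain survives. For example, let $\lambda=1/2$ and $\tau=\delta=1/4$. Correcting all errors of rank at most $t$ allows the normalized rate $0.25$ \cite{KK,SKK08}, and identity headers allow $0.281$. Here $\overline{C}_0\approx0.342$, while $\overline{C}=(1-\tau)(1-\lambda)=0.375$.

\begin{remark}
With independent uniform subspaces in place of members of $\calA$, the bound (\ref{eq:meet}) for Rule~2 at $r=s$ gives only the rate $(k+s-t)(m-k-t)$, for $k\le n-s$. This is at most $(n-t)(m-n-\Delta)$. The algebraic structure of $\calA$ supplies the rest.
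\end{remark}

\subsection{Error Exponent}

\begin{corollary}\label{cor:exponent}
For the infinite-rank channel and $\overline{C}_0<\overline{R}<\overline{C}$,
\begin{equation}\label{eq:Ebar}
  \overline{E}(\overline{R})=(\beta-\alpha)(1+\lambda-2\lambda\alpha),
\end{equation}
where $\alpha\in(\tau,1)$ and $\beta>1$ are defined by
\begin{equation}\nonumber
  (\alpha-\tau)(1-\lambda\alpha)=\overline{R}=(1-\tau)(1-\lambda\beta).
\end{equation}
For the infinite-field-size channel and a noninteger $R\in(C_0,C)$ with window $[a,b]$,
\begin{equation}\label{eq:Eq}
  \Psi(a,b)-R-(a-t-1)\le E(R)\le\Psi(a,b)-R .
\end{equation}
\end{corollary}
\begin{IEEEproof}
For (\ref{eq:Eq}), note that $\phi(a-1)$ and $\phi(b+1)$ are integers and so are strictly less than $R$. Both theorems then apply for large $q$, with $c=0$.

For (\ref{eq:Ebar}), let $R=\overline{R}nm$. Apply Theorem~\ref{thm:converse} to the window of $R-m$. Apply Theorem~\ref{thm:scheme}, with $c=\lfloor\sqrt m\rfloor$, to the window of $R+2cm$. For large $m$, both of these rates lie in $(C_0,C)$, so the hypotheses hold by (\ref{eq:window}). For both windows, $a/n\to\alpha$ and $b/n\to\beta$. Hence $(\Psi(a,b)-R)/(nm)$ tends to the right side of (\ref{eq:Ebar}), and the remaining factors in the two bounds on $P_u$ are $q^{O(m)}$.
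\end{IEEEproof}

The exponent (\ref{eq:Ebar}) vanishes linearly at $\overline{C}$. As the rate decreases to $\overline{C}_0$, it rises to a finite limit, and below $\overline{C}_0$ it is infinite. The formula does not involve $s$. Thus a lower bound on the rank of the error moves the point at which undetected errors disappear, but does not improve their exponent above that point.

\section{Extensions}
\label{sec:ext}

\subsection{Long Packets}

For large fields and long packets, both parts of Section~\ref{sec:limits} can be sharpened. First, the rate in (\ref{eq:long}) is attained by an explicit code, obtained by taking $c=0$ below. For $s=0$, the code is the one in \cite[Sec.~VI-E]{SKK}; our point is that it can be decoded without undetected errors when the rank is unknown.

\begin{proposition}\label{prop:explicit}
Let $0\le c<n-t$ and $m\ge2n+t+c$. There is a code of rate $(n-t-c)(m-n-\Delta-c)$ with $P_u=0$ and $P_e\le9q^{-c-1}$ that can be decoded with polynomially many operations in $\Fq$.
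\end{proposition}
\begin{IEEEproof}
Use all the matrices (\ref{eq:codeword}), now with $k=n-s$, $v=t+c$, $N=m-k-v\ge k$ and $\kappa=n-t-c$. If $y\ge n-c$ and $\calY_0$ is contained in a member of $\calA$, output that member; otherwise declare a failure. This amounts to solving a linear system for $x$.

If $y\ge n-c$, then $\calX\cap\calY\subseteq\calY_0$ has dimension at least $\kappa$, by (\ref{eq:always}). No member other than $\calX$ can then contain $\calY_0$, so $P_u=0$. A typical output has $y\ge n-c$ and $y_0\le y-r\le\dim(\calX\cap\calY)$. Hence $\calY_0\subseteq\calX$ and decoding succeeds. Lemma~\ref{lem:typical} bounds $P_e$.
\end{IEEEproof}

Second, the gap in (\ref{eq:Eq}) closes whenever $a=n$. For long packets, this covers all noninteger rates in $(C_0,C)$.

\begin{proposition}\label{prop:staircase}
Let $R$ be a noninteger with $\max\{C_0,\phi(n-1)\}<R<C$. For the infinite-field-size channel,
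\begin{equation}\nonumber
  E(R)=(C-R)+(n-t+1)+\left\lfloor\frac{C-R}{n-t}\right\rfloor(m-n+2).
\end{equation}
\end{proposition}
\begin{IEEEproof}
The window of $R$ has $a=n$ and $b=n+\lfloor(C-R)/(n-t)\rfloor$, and the stated value is $\Psi(n,b)-R$. By (\ref{eq:Eq}), only achievability remains.

Draw the codewords independently and uniformly from all subspaces of dimension $k=b-t$. Call $j$ a \emph{candidate} if $\dim(\calX_j\cap\calY)\ge n-t$. Output $j$ if it is the only candidate and either $y=n$ or $\calX_j\subseteq\calY$. By Lemma~\ref{lem:typical} with $v=c=0$, we have $y=\min\{k+r,n\}$ with probability $1-O(1/q)$. The transmitted message is then a candidate and meets the last condition. By (\ref{eq:meet}), each other message is a candidate with probability at most $4q^{-\phi(b)}$. Hence $\mathbb{E}P_e\to0$.

An undetected error requires that the transmitted message is not a candidate. In the notation of Lemma~\ref{lem:transition}, this means that $d\ge b-n+1$, which forces $y\le n-1$. At most $\gc{k}{d}\gc{m-k+d}{\rho}$ outputs have given values of $y$ and $d$. By the same lemma, their total probability is at most $64q^{-d(n-y)}$. By (\ref{eq:inside}), another codeword lies in $\calY$ with probability at most $Mq^{-k(m-y)}$. Summing over the boundedly many $r$, $y$ and $d$ gives
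\begin{equation}\nonumber
  \mathbb{E}P_u=O\big(Mq^{-k(m-n+1)-(b-n+1)}\big)=O\big(Mq^{-\Psi(n,b)}\big).
\end{equation}
Markov's inequality completes the proof.
\end{IEEEproof}

In this range, giving up $n-t$ symbols of rate divides the optimal probability of undetected error by about $q^{m-t+2}$.

\subsection{Known Transfer Matrix}

The loss in Corollary~\ref{cor:capacity} is caused by the unknown transfer matrix. For the channel $Y=X+W$, take the code $X=\mat{0_{n\times t}&x}$ of \cite[Sec.~VI-E]{SKK}, where $x$ ranges over a maximum-rank-distance code of distance $t+1$. Accept a codeword $X'$ if the columns of $Y-X'$ lie in the span of the first $t$ columns of $Y$. The columns of $X-X'$ then lie in $\operatorname{col}W$, so $X'=X$. Decoding fails only if the first $t$ columns of $W$ do not span $\operatorname{col}W$, which by (\ref{eq:meet}) has probability at most $4/q$ for every $r\le t$. The rate is $(n-t)(m-t)$, the large-field capacity of this channel for errors of rank $t$ \cite{SKK}.

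\subsection{Error Packets that Depend on the Message}

The AMMC can also be written as $Y=AX+DZ$, where the rows of $Z\in\Fq^{t\times m}$ are the error packets, and $A\in\calT_{n\times n}$ and $D\in\calT_{n\times t}$ are uniform and independent. According to \cite[Sec.~VI-C]{SKK}, a nonuniform $Z$ cannot reduce the capacity if it is independent of $X$. We now let an adversary choose $Z$ as a function of the message, without knowing $A$ or $D$. This is a noncoherent version of the equal-row-space model of \cite{GY}. In this subsection, $\epsilon_i$ denotes the maximum over $Z$ of the probability of not decoding $i$, and $C_0$ is evaluated at $s=0$.

\begin{proposition}\label{prop:adversary}
In the infinite-field-size limit, the supremum of the rates of one-shot codes with $P_e\to0$ against this adversary lies between $(n-t)(m-n-t)$ and $C_0$. It is therefore equal to $(n-t)(m-n-t)$ if $m-n+1\ge(t+1)(n-t)$. The two bounds also hold, after normalization, in the infinite-rank limit.
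\end{proposition}
\begin{IEEEproof}
For the upper bound, let $[a,b]$ be the window of $C_0$, so that $b<a+t$. If $k\ge a$, then $\phi(k+t)\le C_0$. The adversary may choose $Z$ uniformly from $\calT_{t\times m}$, so Lemma~\ref{lem:volume} gives
\begin{equation}\label{eq:class}
  M_k\le2\sum_{i\in\calM_k}\epsilon_i+64q^{C_0}.
\end{equation}

If $k<a$, fix a subspace $\calH$ of codimension $t$, and label each $i\in\calM_k$ by a subspace of $\calX_i\cap\calH$ of dimension $\max\{k-t,0\}$. Since $\phi(k)\le C_0$, there are at most $4q^{C_0}$ labels. Match messages with equal labels in pairs, leaving at most one unmatched per label. For a matched pair $i,j$, the spaces $\calX_i$ and $\calX_j$ have a common complement $\calU$ in $\calX_i+\calX_j$, and $\dim\calU\le t$.

The matrix $DZ$ is uniform among the matrices with the row space of $Z$. By choosing this row space at random, the adversary can make $DZ$ uniform among all matrices with rows in $\calU$. Projection along $\calU$ maps $\calX_i$ isomorphically onto $\calX_j$, so the two messages then give the same output distribution. Hence $\epsilon_i+\epsilon_j\ge1$, and (\ref{eq:class}) holds again. Summing over $k$ gives $P_e\ge1/2-32(n+1)q^{C_0}/M$.

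For the lower bound, draw $M$ independent uniform subspaces of dimension $n$. Output $j$ if it is the only message with $\dim(\calX_j\cap\calY)\ge n-t$. The transmitted message $i$ always passes this test. Any event is at most $16$ times as likely as it would be if $A$ and $D$ were uniform among all matrices. In that case, the rows of $Y$ would be independent and uniform on the sum $\calS$ of $\calX_i$ and the row space of $Z$.

For any subspace $\calS$ with $\dim(\calS+\calX_j)>n+t$, let $p_j(\calS)$ be the probability that $j$ passes when the rows of $Y$ are drawn in this way. For other $\calS$, let $p_j(\calS)=0$. Passing requires the rows to have rank at most $t$ modulo $\calX_j$. Hence $p_j(\calS)$ is at most the probability that a uniform $n\times(t+1)$ matrix has dependent columns, which is at most $\gamma=2q^{t-n}$.

For fixed $\calS$, the variables $p_j(\calS)$ are independent. By (\ref{eq:meet}), their sum has mean at most $\mu=4Mq^{-(n-t)(m-n-t)}$. Since $e^\theta\le1+2\theta$ on $[0,1]$, we have $\mathbb{E}\exp(\sum_jp_j(\calS)/\gamma)\le e^{2\mu/\gamma}$. There are at most $q^{m^2}$ subspaces, so with probability at least $1-e^{-2}$,
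\begin{equation}\nonumber
  \sum_jp_j(\calS)\le2\mu+\gamma(m^2\ln q+2)\quad\text{for all }\calS .
\end{equation}
With probability at least $1/2$, at most $2\mu M$ codewords meet another codeword in dimension $n-t$ or more. Fix a codebook with both properties. For each remaining message $i$, we have $\dim(\calS+\calX_j)>n+t$ for all $j\ne i$ and all $\calS\supseteq\calX_i$. Therefore
\begin{equation}\nonumber
  P_e\le34\mu+32q^{t-n}(m^2\ln q+2),
\end{equation}
which tends to zero in both limits at rates below the stated one.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

Error trapping attains the capacity of the AMMC without undetected errors when the rank of the error is known. We have shown, for $m\ge2n$, that no one-shot code can do the same when the rank ranges over an interval. The largest rate without undetected errors is given by (\ref{eq:C0}) for large fields and by (\ref{eq:C0bar}) for large matrices. Above this rate, the optimal exponent for large matrices is given by (\ref{eq:Ebar}), and it is attained by adapting the input rank and the trap to the rate.

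The following questions remain open.
\begin{itemize}
\item When packets are not long, our codes at rate $C_0$ are decoded by exhaustive search. Can this rate be attained with polynomial complexity?
\item For large fields and $a<n$, the bounds (\ref{eq:Eq}) differ by $a-t-1$. Which of them, if either, is the true exponent?
\item Is the upper bound of Proposition~\ref{prop:adversary} tight for all $m\ge2n$? The scheme of Section~\ref{ssec:scheme} is a natural candidate, but its analysis averages over the row space of the error.
\item What is the zero-undetected-error capacity when codes may span many channel uses, with the rank drawn independently in each?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{SKK}
D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``Communication over finite-field matrix channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~3, 2010; arXiv:0807.1372.

\bibitem{MU}
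A.~Montanari and R.~Urbanke, ``Coding for network coding,'' arXiv:0711.3935, 2007.

\bibitem{BC1}
S.~R. Blackburn and J.~Claridge, ``Finite field matrix channels for network coding,'' arXiv:1601.06037, 2016.

\bibitem{BC2}
S.~R. Blackburn and J.~Claridge, ``The capacity of a finite field matrix channel,'' arXiv:2210.14100, 2022 (revised 2024).

\bibitem{GY}
M.~Gadouleau and Z.~Yan, ``On the decoder error probability of rank metric codes and constant-dimension codes,'' arXiv:0812.2379, 2008.

\bibitem{TBD}
V.~Y.~F. Tan, L.~Balzano, and S.~C. Draper, ``Rank minimization over finite fields: Fundamental limits and coding-theoretic interpretations,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, 2012; arXiv:1104.4302.

\bibitem{Forney}
G.~D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, 1968.

\bibitem{CN}
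I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, 1995.

\bibitem{ACZ}
R.~Ahlswede, N.~Cai, and Z.~Zhang, ``Erasure, list, and detection zero-error capacities for low noise and a relation to identification,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.

\bibitem{BLS}
C.~Bunte, A.~Lapidoth, and A.~Samorodnitsky, ``The zero-undetected-error capacity approaches the Sperner capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014; arXiv:1309.4930.

\bibitem{KK}
R.~K\"otter and F.~R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.

\bibitem{SKK08}
D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``A rank-metric approach to error control in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, 2008.

\bibitem{Gabidulin}
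E.~M. Gabidulin, ``Theory of codes with maximum rank distance,'' \emph{Probl. Inf. Transm.}, vol.~21, no.~1, 1985.

\bibitem{SF}
N.~Shulman and M.~Feder, ``Random coding techniques for nonrandom codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.

\end{thebibliography}

\end{document}
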